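\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\elec}{\ensuremath{\mathcal E}}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\prob}[3]{\begin{description}
\item[Name:] #1 \item[Given:] #2 \item[Find:] #3\end{description}}

\begin{document}
\sloppy

\title{Average-Case Complexity of Conformant Election Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main objection to complexity as a defense against manipulation is that random elections tend to be easy to manipulate. We show that this can change when the manipulators must conform, that is, may only repeat votes that have been cast. Assuming one-way functions, we construct for each $0<\varepsilon<1/2$ a distribution of votes that is hard for \emph{every} Condorcet-consistent rule. With $n$ independent voters, about $n^{1/2+\varepsilon}$ conformant manipulators can almost always make their candidate the unique winner. Yet every efficient algorithm almost always fails, even with up to $n/4$ manipulators, as long as the total number of voters is odd. Assuming the worst-case hardness of lattice problems, we also obtain hardness for two simple distributions. In a model with a centrist candidate who can win only through a tie, small successful coalitions exist for Borda, Copeland, maximin, Kemeny, Schulze, and ranked pairs, but no polynomial number of manipulators makes the search easy. For uniformly random votes over $m$ candidates, with $m^{1+\varepsilon}\le n\le m^2$, about $\sqrt{nm}$ manipulators can produce any Borda ranking, but finding their votes is hard for up to $m^{3/2-\varepsilon}$ manipulators.
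\end{abstract}

\section{Introduction}

Bartholdi, Tovey, and Trick~\cite{btt} proposed that an election can be protected by the difficulty of computing a manipulation. NP-hardness gives little protection if the hard instances are rare, and so a central question is whether manipulation can be hard on random elections. Most answers have been negative. Simple algorithms usually succeed under broad conditions~\cite{cs,pr1,pr2,xc}, and for uniformly random votes even a random attempt succeeds with noticeable probability~\cite{fkkn,mr}. For Borda, a greedy algorithm never needs more than one extra manipulator~\cite{zpr}.

These results allow the manipulators to design their votes. Fitzsimmons and Hemaspaandra~\cite{fh23} introduced \emph{conformant} manipulation, where a manipulator has to copy a nonmanipulator. They studied its worst-case complexity and found that conformity can make manipulation either harder or easier.

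We study their model on random elections, where it has a feature that the standard model lacks. The random votes determine the moves available to the manipulators as well as the deficit they must overcome. We use this to obtain elections with independent, identically distributed voters in which a small coalition can almost always succeed, while every efficient algorithm almost always fails with a much larger coalition. We prove the following for $n$ voters and $m$ candidates.

\begin{itemize}
\item If one-way functions exist, then one distribution of votes is hard for all Condorcet-consistent rules (Theorem~\ref{t:condorcet}). About $n^{1/2+\varepsilon}$ manipulators can make the preferred candidate the unique winner, and the search is hard for up to $n/4$ manipulators. The total number of voters is odd, so ties play no role. The distribution is constructed for the purpose.

\item The bound $n/4$ is optimal up to a factor $O(n^\varepsilon)$ (Theorem~\ref{t:limit}). The proof of Theorem~\ref{t:condorcet} uses only a consequence of one-way functions, and that consequence is also necessary.

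\item Under a standard worst-case lattice assumption, the search can be hard for \emph{every} polynomial number of manipulators (Theorem~\ref{t:issue}). This holds for Borda, Copeland, maximin, Kemeny, Schulze, and ranked pairs, on a distribution given by independent coin flips. Here the preferred candidate can win only through a tie.

\item Under the same assumption, hardness holds for uniformly random votes when the goal is a given Borda ranking and $m^{1+\varepsilon}\le n\le m^2$ (Theorem~\ref{t:ic}). About $\sqrt{nm}$ manipulators suffice, and the search is hard for up to $m^{3/2-\varepsilon}$. This result and the previous one extend to conformant bribery (Theorem~\ref{t:bribery}).
\end{itemize}

\section{Related Models}

Conformant manipulation raises the multiplicities of existing votes. As noted in~\cite{fh23}, this makes it a relative of the possible winner problem with uncertain weights~\cite{brrsx}. Manipulation toward a ranking was studied in~\cite{fh21}. These papers concern the worst case. So does the work of Faliszewski, Karpov, and Obraztsova~\cite{fko} on group-separable elections, from which we take the use of ``caterpillar'' votes to encode independent majority contests.

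Elkind and Lipmaa~\cite{el} used one-way functions to design special protocols that resist manipulation. Hemaspaandra, Hemaspaandra, and Menton~\cite{hhm} constructed rules for which, if factoring is hard, manipulability is easy to decide but manipulations are hard to find. Our results also separate search from decision, since on our distributions the answer to the decision problem is almost always yes. They do so for standard rules and independent voters.

Our lattice reductions start from the Short Integer Solution problem of Ajtai~\cite{ajt}. The closest work is that of Vafa and Vaikuntanathan~\cite{vv}, who derive from lattice assumptions the hardness of nearly balancing random vectors. Lemma~\ref{l:hard} adapts that idea to votes. To show that manipulations exist we use Fourier analysis, as is done for random discrepancy problems and integer programs~\cite{klp,hr,fs,bdm}. The discrete Gaussian weights in that proof are borrowed from work on Gaussian combinations of lattice vectors~\cite{aghs,ar}.

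\section{Preliminaries}

An election has $m$ candidates and a list $V$ of $n$ votes, each a linear order of the candidates. A voting rule \elec\ selects a set of winners. As in~\cite{fh23}, ``$p$ is a winner'' allows other winners as well.

\subsection{Voting Rules and Cultures}

The \emph{margin} of $a$ over $b$ is the number of votes with $a>b$ minus the number with $b>a$. A \emph{Condorcet winner} has a positive margin over every other candidate. A rule is \emph{Condorcet-consistent} if a Condorcet winner, when there is one, is the only winner.

A scoring rule $\langle\alpha_1,\dots,\alpha_m\rangle$ awards $\alpha_j$ points for position $j$ and selects the candidates with the most points. Borda has $\alpha_j=m-j$. A ranking is a \emph{Borda consensus} if the Borda scores are nonincreasing along it, and a \emph{strict} one if they are decreasing.

A \emph{culture} is a distribution of votes, one for each value of a size parameter, that can be sampled in polynomial time up to negligible error. A random election consists of $n$ independent votes from a culture. The \emph{impartial culture} is the uniform distribution.

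\subsection{Manipulative Actions}

We use the search versions of the problems from~\cite{fh23}.

\prob{\elec-Conformant Manipulation}{An election with votes $V$, a candidate $p$, and a number $k$ in unary.}{A list of $k$ votes, each occurring in $V$, whose addition makes $p$ an \elec-winner.}

\prob{\elec-Conformant Bribery}{An election with votes $V$, a candidate $p$, and a limit $k$.}{A replacement of at most $k$ votes by votes occurring in $V$ that makes $p$ an \elec-winner.}

In the \emph{to-consensus} versions for Borda, the goal is instead to make a given ranking a Borda consensus. The outcome of any of these actions is described by nonnegative integer \emph{weights} $w_1,\dots,w_n$, where $w_i$ is the final number of copies of the $i$th vote.

\subsection{Computational Complexity}

\emph{Efficient} means probabilistic polynomial-time. Parameters such as $n$ and $k$ are polynomially bounded, polynomial-time computable functions of the size parameter, which is taken to be sufficiently large. A probability is \emph{negligible} if it is eventually below every inverse polynomial, and \emph{high} if it tends to $1$. A search problem is \emph{hard on average} if every efficient algorithm solves it with only negligible probability. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

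Consider a polynomial-time relation between instances $x\in\{0,1\}^\ell$ and solutions of a fixed polynomial length. We call it a \emph{hard puzzle} if a uniformly random $x$ has a solution except with negligible probability, and finding one is hard on average.

One-way functions imply hard puzzles (cf.~\cite{hny}). By~\cite{ny,rom}, they give length-halving hash functions with uniformly random keys for which finding a second preimage of a random input is hard on average. Let $x$ consist of the key and the input, padded as needed. By counting, all but a negligible fraction of the inputs have a second preimage.

The \emph{lattice assumption} is that no efficient algorithm approximates the Shortest Independent Vectors Problem within a polynomial factor, in the worst case, in infinitely many dimensions. We use it through the following problem.

\prob{Short Integer Solution (SIS)}{A uniformly random matrix $G$ over $\Z_q$ with $r$ rows and polynomially many columns.}{A nonzero integer vector $z$ with $Gz\equiv0\pmod q$ and $\|z\|\le\beta$.}

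Under the lattice assumption, SIS is hard on average whenever $\beta$ and $q$ are polynomially bounded in $r$ and $q\ge\beta\cdot\omega(\sqrt{r\log r})$ is prime~\cite[Proposition 5.7]{gpv} (see also~\cite{ajt,mic}). We take $\beta=q/r$.

\section{Conformant Manipulation}

We begin with elections on which all Condorcet-consistent rules agree. Let the candidates be $p$ and the \emph{rivals} $c_1,\dots,c_{m-1}$. Identify a sign vector $v\in\{-1,1\}^{m-1}$ with the following vote: first the rivals with $v_j=-1$ by increasing index, then $p$, then the rivals with $v_j=1$ by decreasing index. The sum of the sign vectors of an election lists the margins of $p$ over the rivals.

\begin{lemma}\label{l:cat}
An election consisting of an odd number of sign vectors has a Condorcet winner.
\end{lemma}

\begin{proof}
Every margin is odd. If all margins of $p$ are positive, we are done. Otherwise let $c_j$ be the first rival that beats $p$. Every vote ranks $c_i$ either above all of $p,c_{i+1},\dots,c_{m-1}$ or below all of them. So $c_j$ beats all later rivals because it beats $p$, and it beats all earlier rivals because $p$ does.
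\end{proof}

Conformant manipulators cannot change \emph{which} votes occur. We will let the presence or absence of some rare votes spell out a random puzzle, and arrange that the multiplicities of the other votes must spell out a solution.

\begin{theorem}\label{t:condorcet}
Assume that a hard puzzle exists, as is the case if one-way functions exist. For every $0<\varepsilon<1/2$ there is a culture with size parameter $\ell$, a candidate $p$, and an even, polynomially bounded $n$ with $\ell\le m\le n^\varepsilon$, such that the following holds for random elections with $n$ votes and every Condorcet-consistent rule \elec.
\begin{enumerate}
\item Except with negligible probability, for every odd $k\ge n^{1/2+\varepsilon}$, $k$ conformant manipulators can make $p$ the unique winner.
\item For odd $k\le n/4$, \elec-Conformant Manipulation is hard on average.
\item Except with negligible probability, any $k\ge n^{1/2+\varepsilon}$ unrestricted manipulators make $p$ the unique winner by ranking $p$ first.
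\end{enumerate}
\end{theorem}

\begin{proof}
Take a polynomial-size circuit of NAND gates that checks solutions to instances of length $\ell$. Wires $1,\dots,\ell$ carry the instance. Let $t=\lceil C\log\ell\rceil$, for a constant $C$ chosen below, and let $n=3\cdot2^t$.

\medskip\noindent\emph{A system of inequalities.}
The \emph{ordinary} variables are $u,u',h_1,\dots,h_t$, and $z_g$ for each wire $g$. The \emph{rare} variables are $r_1,\dots,r_\ell$. We require
\begin{gather}
u\ge1,\qquad u'\ge1,\label{e:unit}\\
h_i-u-u'-h_1-\dots-h_{i-1}\ge1\qquad(1\le i\le t),\label{e:chain}\\
u+F/\ell\ge1,\label{e:circuit}
\end{gather}
where $F$ ranges over the following linear forms.
\begin{itemize}
\item For each wire $g$: $z_g$ and $u'-z_g$.
\item For each gate $g=\mathrm{NAND}(e,f)$: $z_e+z_g-u'$, $z_f+z_g-u'$, and $2u'-z_e-z_f-z_g$.
\item For the output wire $g$: $z_g-u'$.
\item For each $j\le\ell$: $r_j-z_j$ and $\ell z_j-r_j$.
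\end{itemize}
Every coefficient is a multiple of $1/\ell$ in $[-1,1]$. For integer values with $u=u'=1$, the inequalities~\eqref{e:circuit} say exactly that $0\le r_j\le\ell$ for all $j$, and that $z$ is an accepting computation whose $j$th instance bit is $1$ if and only if $r_j>0$.

\medskip\noindent\emph{The votes.}
For each inequality we create a \emph{group} of $2\ell$ rivals. For each variable $\xi$, fix a sign vector $v(\xi)$ whose average on each group equals the coefficient of $\xi$ in that group's inequality. A \emph{rotation} of a sign vector shifts all groups cyclically by the same amount. There are three kinds of vote types.
\begin{itemize}
\item For each ordinary $\xi$, the $2\ell$ rotations of $v(\xi)$ are its \emph{positive} types, and the $2\ell$ rotations of $-v(\xi)$ are its \emph{negative} types.
\item For each ordered pair $c,c'$ of distinct rivals in one group, there are two \emph{transfer} types. The first has average $0$ on every group, with $1$ at $c$ and $-1$ at $c'$. The second is obtained by negating its entries outside $\{c,c'\}$. Together they add $2$ to the margin over $c$, subtract $2$ from the margin over $c'$, and leave the other margins of $p$ unchanged.
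\item For each $j$, $v(r_j)$ is the $j$th \emph{rare} type.
\end{itemize}
Call the types of the first two kinds \emph{common}. The $j$th rare type differs from every other type, since only it has averages $1/\ell$ and $-1/\ell$, respectively, on the two groups that involve $r_j$. Common types may coincide as votes, and we treat them as labels.

Both $m$ and the number $J$ of common types are bounded by a fixed polynomial in $\ell$ and $t$. Choose $C$ so that both are at most $P=n^{\varepsilon/4}$.

\medskip\noindent\emph{The culture.}
Let the \emph{ideal count} of each positive type of $h_i$ be $3\cdot2^{i-1}/(2\ell)$, and that of every other type be $0$. The ideal counts sum to $n-3$. Each rare type has probability $\lambda/n$, where $\lambda$ is a rational within $2^{-\ell}$ of $\log2$. The remaining probability is divided among the common types in proportion to their ideal count plus $\lceil\sqrt n\rceil$.

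For a list $V$ of votes, let $x(V)\in\{0,1\}^\ell$ record which rare types occur. The \emph{value} of an ordinary variable is the number of votes of its positive types minus the number of its negative types. The value of $r_j$ is the number of votes of the $j$th rare type. By construction,
\begin{quote}
$(*)$ the average margin of $p$ over a group equals the left-hand side of that group's inequality at these values.
\end{quote}

\noindent\emph{A manipulation gives a solution.}
Suppose that $k\le n/4$ is odd and that $k$ conformant manipulators make $p$ a winner. By Lemma~\ref{l:cat}, $p$ is the Condorcet winner. Label each final vote with a type that it equals. By $(*)$, the resulting values satisfy the system.

Put $S_i=u+u'+h_1+\dots+h_i$. By~\eqref{e:chain}, $S_i+1\ge2(S_{i-1}+1)$. If $u+u'\ge3$, then $S_t\ge4\cdot2^t-1>5n/4$. This is impossible, since $S_t$ is at most the number of votes. So $u=u'=1$ by~\eqref{e:unit}. By conformity, the same rare types occur before and after the manipulation. Hence $z$ is an accepting computation on $x(V)$, and we can read off a solution.

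\medskip\noindent\emph{Proof of part 2.}
Given a uniformly random $x$, draw the number of votes of each type independently. For a common type, use a Poisson variable with mean $n$ times its probability. For the $j$th rare type, use $0$ if $x_j=0$, and otherwise a Poisson variable with mean $\lambda$ conditioned to be positive. This can be done efficiently up to negligible error.

Since $|e^{-\lambda}-1/2|\le2^{-\ell}$, these counts are within negligible statistical distance of independent Poisson variables with total mean $n$. Such variables sum to $n$ with probability at least $1/(3\sqrt n)$. Conditioned on that event, they are distributed exactly as the counts of a random election.

So if the total is $n$, we shuffle the votes and run the manipulation algorithm. If its success probability is $\eta$, we solve $x$ with probability at least $\eta/(3\sqrt n)$ minus a negligible amount. Thus $\eta$ is negligible. The same comparison shows that, in a random election, $x(V)$ has a solution except with negligible probability.

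\medskip\noindent\emph{Proof of parts 1 and 3.}
The expected counts are at $\ell_1$-distance $O(J\sqrt n)$ from the ideal counts, and each common type has expected count at least $\sqrt n/2$. By the Chernoff--Hoeffding bounds, except with negligible probability:
\begin{itemize}
\item every common type occurs;
\item every rare type occurs at most $\ell$ times;
\item every count is within $P\sqrt n$ of its expectation.
\end{itemize}
Assume this, and that $x(V)$ has a solution. The counts are then at $\ell_1$-distance $O(P^2\sqrt n)$ from the ideal counts.

The ideal counts treat all rotations alike, so they give equal margins within each group. By $(*)$, these margins are $3$ for the groups of~\eqref{e:chain} and $0$ for the others. Hence every margin of $p$ in $V$ is at least $-O(P^2\sqrt n)$. This proves part 3.

For part 1, the manipulators first copy positive and negative types until $u=u'=1$, $h_i=3\cdot2^{i-1}$ for all $i$, and $z$ is an accepting computation on $x(V)$. If the number of votes is now even, they add one vote of a transfer type, which changes no value. This takes $O(P^2\sqrt n)$ manipulators. Now all margins are odd, all are at least $-O(P^2\sqrt n)$, and every group has average margin at least $1$.

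As long as some margin is negative, another margin in the same group is at least $3$, and two manipulators transfer $2$ from the latter to the former. All margins are positive after $O(mP^2\sqrt n)$ transfers. In total we have used an odd number $O(P^3\sqrt n)=o(n^{1/2+\varepsilon})$ of manipulators. The remaining ones cast $v(u)$ and $-v(u)$ in pairs, and $p$ is the Condorcet winner.
\end{proof}

The assumption of Theorem~\ref{t:condorcet} cannot be weakened. Suppose that parts 1 and 2 hold for some culture and some rule with a polynomial-time winner problem. Take the random bits that generate the election as the instance, and a successful manipulation as the solution. This is a hard puzzle.

The range of $k$ is also close to the largest possible. By the next theorem, $2n^{1+\varepsilon}$ manipulators almost always succeed efficiently in the elections above.

\begin{theorem}\label{t:limit}
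If $k$ conformant manipulators can make $p$ the Condorcet winner of an election, then for every $k'\ge m(n+k)$ a way to do so with $k'$ manipulators can be found in polynomial time.
\end{theorem}

\begin{proof}
Scaling the weights of the given manipulation shows that there are real weights $w_i\ge1$ with sum $n+k'$ for which all margins of $p$ are at least $m$. Find such weights by linear programming. Consider the polytope of vectors $w'$ with $\lfloor w_i\rfloor\le w_i'\le\lceil w_i\rceil$ that have the same sum and the same $m-1$ margins. Compute a vertex. It has at most $m$ noninteger coordinates. Round these up or down while preserving the sum. Each margin changes by less than $m$ and so stays positive.
\end{proof}

Theorem~\ref{t:limit} does not apply when $p$ can win only through a tie. In that case a much simpler culture gives hardness for all polynomial $k$.

In the \emph{issue culture} there are $d$ issues, in decreasing order of importance, and $m=2d+1$ candidates. Issue $j$ has two opposed candidates $a_j$ and $b_j$, and $p$ is a centrist. For each issue a voter flips a fair coin, and accordingly puts one of $a_j,b_j$ in position $j$ and the other in position $m+1-j$. Candidate $p$ is in the middle.

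In an election of such votes, let $\delta_j$ be the margin of $a_j$ over $b_j$. Call \elec\ a \emph{deadlock rule} if there is a constant $\gamma>0$ such that, in all such elections, $p$ is a winner if every $\delta_j$ is $0$, and $p$ is a winner only if $\delta_j=0$ for all $j\le m^\gamma$.

\begin{lemma}\label{l:deadlock}
The following are deadlock rules, when all tied candidates count as winners.
\begin{enumerate}
\item Every scoring rule with $\alpha_j+\alpha_{m+1-j}=2\alpha_{d+1}$ for all $j$ and $\alpha_j>\alpha_{d+1}$ for $j\le m^\gamma$. In particular, Borda.
\item Copeland with any tie value in $[0,1]$, maximin, Kemeny, Schulze, and ranked pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
In part 1, the scores of $a_j$ and $b_j$ differ from that of $p$ by $\pm(\alpha_j-\alpha_{d+1})\delta_j$.

In part 2, the margin of $a_j$ over $p$ and over each candidate of a later issue is $\delta_j$. For $b_j$ it is $-\delta_j$. If every $\delta_j$ is $0$, then all pairwise contests are tied and everyone wins.

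Otherwise let $j$ be least with $\delta_j\ne0$, say $\delta_j>0$. Both $a_j$ and $p$ tie with the candidates of earlier issues, and $a_j$ beats everyone else. So $a_j$ has a higher Copeland score and a higher maximin score than $p$. Moreover, a vote that sides with a weak majority on every issue agrees with all strict pairwise majorities. The strict majority relation is therefore acyclic, and then Kemeny, Schulze, and ranked pairs elect only unbeaten candidates.
\end{proof}

Our remaining results rest on two lemmas. The first shows that copying votes gives exact control over the totals. Its proof is in the appendix. The \emph{Borda vector} of a vote lists the points it gives to the candidates, minus $(m-1)/2$, divided by $m$.

\begin{lemma}\label{l:steer}
Let $X$ be uniform in $\{-1,1\}^d$, or the Borda vector of a uniformly random vote with $d=m-1$. Let $X_1,\dots,X_n$ be independent copies of $X$. Fix $\varepsilon>0$, and let $n\ge d^{1+\varepsilon}$ and $k\ge\sqrt{nd}\log^2d$. With high probability the following holds for every $\tau$ that is a sum of $n+k$ possible values of $X$ and has $\|\tau\|\le d$: there are integers $w_i\ge1$ with $\sum_iw_i=n+k$ and $\sum_iw_iX_i=\tau$.
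\end{lemma}

The second lemma shows that creating many near ties is hard.

\begin{lemma}\label{l:hard}
Make the lattice assumption, fix $0<\varepsilon\le1/2$, and let $\ell=\lfloor m^\varepsilon\rfloor$. From the $i$th of $n$ random votes, read base-$b$ digits $A_{i1},B_{i1},\dots,A_{i\ell},B_{i\ell}$ in one of two ways.
\begin{itemize}
\item In the issue culture, they are the coins of the first $2\ell$ issues, and $b=2$.
\item In the impartial culture, they are the Borda points of $2\ell$ fixed candidates, and $b=m$.
\end{itemize}
For every polynomial $W$, it is hard on average to find a nonzero $w\in\Z^n$ with $\|w\|_1\le W$ and
\[\Bigl|\sum_iw_i(A_{ij}-B_{ij})\Bigr|\le b\,m^{-\varepsilon}\qquad(1\le j\le\ell).\]
\end{lemma}

\begin{proof}
We reduce from SIS with $r=\lfloor m^{\varepsilon/3}\rfloor$ rows. Let $M=b^\nu$ be the least power of $b$ that is at least $mW$. Then $M$ is polynomially bounded and $r\nu\le\ell$. Only polynomially many $m$ give the same $r$. Choose a polynomially bounded prime $q$ and a number of columns, both depending only on $r$, that are at least $M$ and $r+2n$, respectively, for all these $m$. The SIS algorithm guesses $m$, which costs a polynomial factor in its success probability.

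Write $G=[G_0\mid G_1]$ with $G_0$ square. With probability at least $1/4$, $G_0$ is invertible. Then the columns $g_i$ of $G_0^{-1}G_1$ are independent and uniform. It suffices to find $w\ne0$ with $\|w\|_1\le W$ such that each coordinate of $\sum_iw_ig_i/q$ is within $3m^{-\varepsilon}$ of an integer. Indeed, $\sum_iw_ig_i$ is then congruent to a vector $e$ with entries of absolute value at most $3q/r^3$. So $(-e,w)$ is an SIS solution, since its length is at most $3qr^{-5/2}+q/m\le q/r$.

We turn each column into a vote. For each entry $g\in\{0,\dots,q-1\}$, draw $\rho$ and $v$ independently and uniformly from $\{0,\dots,M-1\}$, and put
\[u=\lfloor(gM+\rho)/q\rfloor.\]
Then $u$ is uniform in $\{0,\dots,M-1\}$, and $|u/M-g/q|\le1/M$. Reserve $\nu$ indices $j$ for each row. On them, let the $A$-digits be the base-$b$ digits of $(u+v)\bmod M$, and let the $B$-digits be those of $v$. These $2r\nu$ digits are independent and uniform.

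In the impartial culture, discard the column if two digits coincide. This has probability $O(r^2\nu^2/m)=o(1)$. Complete each remaining vote uniformly at random within the culture. The resulting votes are independent and have the required distribution, and with high probability there are at least $n$ of them. Unused columns get weight $0$.

Suppose that $w$ is as in the statement. In each row, $\sum_iw_iu_i$ is congruent modulo $M$ to a number of absolute value at most
\[b\,m^{-\varepsilon}(1+b+\dots+b^{\nu-1})\le2Mm^{-\varepsilon}.\]
So each coordinate of $\sum_iw_ig_i/q$ is within $2m^{-\varepsilon}+W/M\le3m^{-\varepsilon}$ of an integer.
\end{proof}

\begin{theorem}\label{t:issue}
Let \elec\ be a deadlock rule, fix $\varepsilon>0$, and draw $n\ge m^{1+\varepsilon}$ votes from the issue culture.
\begin{enumerate}
\item If $k\ge\sqrt{nm}\log^2m$ and $n+k$ is even, then with high probability $k$ conformant manipulators can make $p$ a winner.
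\item Under the lattice assumption, \elec-Conformant Manipulation is hard on average for every polynomially bounded $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write the coins of the $i$th vote as $X_i\in\{-1,1\}^d$. After manipulation, $(\delta_1,\dots,\delta_d)=\sum_iw_iX_i$. Part 1 is Lemma~\ref{l:steer} with $\tau=0$.

For part 2 we may assume $\gamma\le1/2$. A successful manipulation gives a nonzero $w$ with $\|w\|_1=n+k$ under which each of the first $\lfloor m^\gamma\rfloor$ issues is split evenly. So all the sums in Lemma~\ref{l:hard}, applied with exponent $\gamma/2$, are $0$.
\end{proof}

For Borda, the contrast with the standard model is large. There one extra manipulator makes the search easy on every election~\cite{zpr}. Here no polynomial number of extra manipulators does so, even on a noticeable fraction of the elections.

We now turn to the impartial culture, with a ranking as the goal. The target contains no ties. The reason for hardness is that a small coalition cannot spread the scores far apart while keeping them in the required order, and so it has to create many near ties.

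\begin{theorem}\label{t:ic}
Fix $0<\varepsilon<1/2$ and draw $n$ votes from the impartial culture, where $m^{1+\varepsilon}\le n\le m^2$.
\begin{enumerate}
\item If $k\ge\sqrt{nm}\log^2m$, then with high probability each of the $m!$ rankings can be made the strict Borda consensus by $k$ conformant manipulators.
\item Under the lattice assumption, if $k\le m^{3/2-\varepsilon}$, then Borda Conformant Manipulation to the consensus $1>2>\dots>m$ is hard on average.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, take $n+k$ votes of which one or two equal the desired ranking and the rest form mutually reversed pairs. The sum $\tau$ of their Borda vectors decreases strictly along the ranking and has norm at most $\sqrt m$. Apply Lemma~\ref{l:steer}.

For part 2, let $h=\lfloor m/4\rfloor$. Let $f$ be the total score of the first $h$ candidates minus the total score of the last $h$. By the subgaussian bound (R1), proved in the appendix, the following holds except with negligible probability. Every single vote contributes at most $m^{3/2}\log m$ to $f$ in absolute value, and the $n$ votes together contribute at most $\sqrt n\,m^{3/2}\log m$. Whenever $\sum_i|w_i-1|\le2k$, the final election then has
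\[f\le(\sqrt n+2k)\,m^{3/2}\log m=O(m^{3-\varepsilon}\log m).\]

Suppose that the final scores satisfy $s_1\ge\dots\ge s_m$. Then $f\ge h(s_h-s_{m-h+1})$. So the score gaps within the $h$ pairs
\[(h+1,h+2),\ (h+3,h+4),\ \dots,\ (3h-1,3h)\]
are nonnegative and sum to $O(m^{2-\varepsilon}\log m)$. Choose $\lfloor m^{\varepsilon/3}\rfloor$ of these pairs at random. The expected sum of their gaps is $O(m^{1-2\varepsilon/3}\log m)$. By Markov's inequality, with high probability all their gaps are at most $m^{1-\varepsilon/3}$.

This solves the problem of Lemma~\ref{l:hard} with exponent $\varepsilon/3$. Given the votes, choose the pairs first, rename the candidates so that the fixed pairs of the lemma become the chosen pairs, and run the manipulation algorithm. The renamed votes are uniform and independent of the choice of pairs. So we succeed with at least half the success probability of that algorithm, minus a negligible amount.
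\end{proof}

For example, let $n=\lceil m^{6/5}\rceil$. About $n^{11/12}$ conformant manipulators can dictate the entire ranking. Under the lattice assumption, an efficient algorithm fails even with $n^{6/5}$ manipulators, who far outnumber the other voters.

\section{Conformant Bribery}

A briber can remove the rare votes in the proof of Theorem~\ref{t:condorcet}, so that proof is specific to manipulation. The two lattice results do carry over.

\begin{theorem}\label{t:bribery}
Theorems~\ref{t:issue} and~\ref{t:ic} hold for conformant bribery with limit $k$, with two changes. In part 1 of each theorem we also require $k\le n/2$, and in part 1 of Theorem~\ref{t:issue} the parity condition is that $n$ is even.
\end{theorem}

\begin{proof}
For existence, bribe the last $k$ voters and treat them as manipulators who copy the first $n-k$ votes. Lemma~\ref{l:steer} applies, since $n-k\ge m^{1+\varepsilon/2}$.

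For hardness, a conformant bribery gives nonnegative integer weights with $\sum_iw_i=n$ and $\sum_i|w_i-1|\le2k$. The two hardness proofs need only this inequality and that $w$ is nonzero and polynomially bounded.
\end{proof}

\section{Conclusion}

Under standard cryptographic assumptions, requiring manipulators to conform gives average-case hardness for ordinary voting rules and independent voters. This hardness survives a polynomial increase in the size of the coalition. It holds for every Condorcet-consistent rule on a constructed culture, for Borda and the usual pairwise rules on the issue culture when ties count as wins, and for Borda rankings on the impartial culture with many candidates.

Several questions remain. We do not know the coalition size at which the problem of Theorem~\ref{t:ic} becomes easy. Our results for scoring rules need polynomially many positions that differ from the middle one, and so leave open rules such as 4-approval, which is hard in the worst case~\cite{fh23}. It would also be interesting to know whether similar gaps occur in the cultures used to fit real preference data, such as the Mallows model.

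\appendix
\section{Appendix}

We prove Lemma~\ref{l:steer} in three steps. We record the properties of $X$ that we need, use them to round real weights to integers, and then construct the manipulation.

For signs, let $H=\R^d$ and $\Lambda=2\Z^d$. For Borda vectors, let $H$ be the subspace of $\R^m$ with coordinate sum $0$, and let $\Lambda=(\Z^m\cap H)/m$. In both cases $H$ has dimension $d$, $X$ has mean $0$, and the values of $X$ lie in one coset of $\Lambda$. Let $\Lambda^*\subset H$ be the dual lattice, and let $D$ be its Voronoi cell around $0$.

\begin{lemma}\label{l:regular}
There is a constant $c>0$ such that in both cases, for all $\theta\in H$:
\begin{description}
\item[(R1)] $\E\ip\theta X^2\ge\|\theta\|^2/12$ and $\E e^{\ip\theta X}\le e^{2\|\theta\|^2}$.
\item[(R2)] $|\E e^{2\pi i\ip\theta X}|\le1-c\min(1,\dist(\theta,\Lambda^*)^2)$.
\item[(R3)] $D$ contains the ball of radius $1/4$ around $0$, and $\vol D\le d^{2d}$.
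\end{description}
\end{lemma}

\begin{proof}
For signs, $\Lambda^*=\frac12\Z^d$, and (R1) and (R3) are immediate. Property (R2) follows from $|\cos2\pi\theta_j|\le\exp(-2\pi^2\dist(\theta_j,\frac12\Z)^2)$.

For Borda vectors, $\Lambda^*$ is the orthogonal projection of $m\Z^m$ onto $H$. Its minimum distance is $\sqrt{m(m-1)}$ and its covolume is $m^{m-3/2}$. This gives (R3).

A direct calculation gives $\E\ip\theta X^2=\frac{m+1}{12m}\|\theta\|^2$. For the second half of (R1), use the standard martingale for random permutations. Reveal the positions of the candidates in order of decreasing $|\theta_j|$. Two choices for the position of candidate $j$ are coupled by a swap with a later candidate, and this changes $\ip\theta X$ by at most $2|\theta_j|$. The Azuma--Hoeffding bound gives the claim.

For (R2), let $\Delta=\dist(\theta,\Lambda^*)$. Write $\|x\|_\Z$ for the distance from $x$ to $\Z$, and put $\rho_{ab}=\|(\theta_a-\theta_b)/m\|_\Z$. For each $b$, projection onto $H$ gives
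\[\sum_a m^2\rho_{ab}^2=\dist(\theta-\theta_b\mathbf 1,m\Z^m)^2\ge\Delta^2.\]
By averaging, there are $\lfloor m/12\rfloor$ disjoint pairs $\{a,b\}$ on which $\sum m^2\rho_{ab}^2\ge\Delta^2/13$.

Let $y_a$ be the position of $a$. Condition on the unordered set of positions of each pair and on the positions of all other candidates. The orders within the pairs are then independent and uniform. Hence
\[|\E e^{2\pi i\ip\theta X}|\le\E\prod_{\{a,b\}}|\cos(\pi\rho_{ab}(y_a-y_b))|.\]

Reveal the pairs one at a time. Consider a pair with $\rho=\rho_{ab}>0$, after $y_a$ has been revealed. Put $\mu=\min(1,m\rho)/4$ and $j=\lfloor\min(m/2,1/(2\rho))\rfloor$. Then $1\le j\le m/2$ and $\mu\le j\rho\le1/2$.

Call a position $y$ \emph{bad} if $\|\rho(y_a-y)\|_\Z<\mu/2$. Positions $y$ and $y+j$ are never both bad, and every residue class modulo $j$ contains at least two positions. So at most $2m/3$ positions are bad. At most $m/6$ positions have been used. Thus $y_b$ is not bad with conditional probability at least $1/6$, and in that case the factor of this pair is at most $\cos(\pi\mu/2)\le1-\mu^2/2$.

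The conditional expectation of the factor is therefore at most $1-\mu^2/12$. Multiplying over the pairs gives the bound $\exp(-\min(1,\Delta^2/13)/192)$, which proves (R2).
\end{proof}

Let $N=\lceil d\log^4d\rceil$. Let $A\colon\R^N\to H$ be the linear map with columns $a_i=X_{2i-1}-X_{2i}\in\Lambda$.

\begin{lemma}\label{l:round}
With high probability, both of the following hold.
\begin{enumerate}
\item $A[-1,1]^N$ contains a ball in $H$ of radius $\Omega(N)$ around $0$.
\item For every $x\in\R^N$ with $Ax\in\Lambda$, there is a $z\in\Z^N$ with $Az=Ax$ and $\|z-x\|_\infty\le\log^2d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma=\log d$ and $s=\lceil d\log^2d\rceil$. With high probability, for all $\theta\in H$ and all $y\in\R^N$ with at most $s$ nonzero entries,
\begin{align}
\|A^T\theta\|^2&\le O(N)\|\theta\|^2,\label{e:upper}\\
\|Ay\|^2&\le O(s\log d)\|y\|^2=o(N)\|y\|^2,\label{e:sparse}\\
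\|A^T\theta\|_1&\ge\Omega(N)\|\theta\|,\quad\text{and hence}\quad\|A^T\theta\|^2\ge\Omega(N)\|\theta\|^2.\label{e:lower}
\end{align}
Indeed, for fixed unit vectors $\theta$ and $y$, (R1) gives $\Pr[|\ip\theta{Ay}|>t]\le2e^{-t^2/16}$. A unit sphere in dimension $j$ has a $1/4$-net of size at most $9^j$. A union bound over pairs of net points gives~\eqref{e:upper}. A further union bound over the at most $N^s$ supports gives~\eqref{e:sparse}.

For a unit vector $\theta$, the variable $\ip\theta{a_i}$ has second moment $\Omega(1)$ and fourth moment $O(1)$. So $\E|\ip\theta{a_i}|=\Omega(1)$ by H\"older's inequality. By a Chernoff bound, $\|A^T\theta\|_1$ is at least half its mean except with probability $e^{-\Omega(N)}$. This function of $\theta$ is $O(N)$-Lipschitz by~\eqref{e:upper}, so a net of size $e^{O(d)}$ gives~\eqref{e:lower}. Since $\|A^T\theta\|_1$ is the support function of $A[-1,1]^N$, part 1 follows.

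For part 2, define for $x$ with $Ax\in\Lambda$
\[\Phi(x)=\sum_{z\in\Z^N:\ Az=Ax}e^{-\pi\|z-x\|^2/\sigma^2}.\]
The indicator of $A(z-x)=0$ is the average of $e^{2\pi i\ip\theta{A(z-x)}}$ over $\theta\in D$. Poisson summation in $z$ therefore gives
\[\Phi(x)=\frac{\sigma^N}{\vol D}\sum_{y\in\Z^N}e^{-2\pi i\ip xy}I_y,\qquad
I_y=\int_De^{-\pi\sigma^2\|A^T\theta-y\|^2}\,d\theta.\]
We show that $\sum_{y\ne0}I_y=o(I_0)$ with high probability.

Let $I$ be the integral of $e^{-\pi\sigma^2\|A^T\theta\|^2}$ over all of $H$. By~\eqref{e:upper}, $I\ge e^{-O(d\log d)}$. By~\eqref{e:lower}, the corresponding Gaussian distribution has $\E\|\theta\|^2=O(d/N)=o(1)$. So $I_0\ge I/2$ by (R3). We will also use that, for every constant $\kappa>0$,
\begin{equation}\label{e:theta}
\sum_{y\in\Z^N\setminus\{0\}}e^{-\kappa\sigma^2\|y\|^2}\le(1+3e^{-\kappa\sigma^2})^N-1=o(1).
\end{equation}
The pairs $(y,\theta)$ with $y\ne0$ are covered by three cases.

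\medskip\noindent\emph{Case 1: $\|y\|^2\le s$.}
Then $y$ has at most $s$ nonzero entries. By~\eqref{e:sparse} and~\eqref{e:lower}, its projection onto the range of $A^T$ has squared norm $O(\|Ay\|^2/N)$, which is at most $\|y\|^2/2$. Integrating over $H$ gives $I_y\le Ie^{-\pi\sigma^2\|y\|^2/2}$. By~\eqref{e:theta}, these terms sum to $o(I)$.

\medskip\noindent\emph{Case 2: $\|y\|^2>s$ and $\|A^T\theta\|^2\le s/4$.}
Then $\|A^T\theta-y\|^2\ge\|y\|^2/4\ge(s+\|y\|^2)/8$. By~\eqref{e:theta} and (R3), the total contribution is at most $d^{2d}e^{-\pi\sigma^2s/8}=o(I)$.

\medskip\noindent\emph{Case 3: $\|A^T\theta\|^2>s/4$.}
By~\eqref{e:upper}, $\theta$ lies in the fixed set $D'=\{\theta\in D:\|\theta\|^2\ge c_0s/N\}$, for a constant $c_0>0$. The sum of the integrands over all $y$ is $\prod_i g(\ip\theta{a_i})$, where
\[g(\alpha)=\sum_{j\in\Z}e^{-\pi\sigma^2(\alpha-j)^2}\le1-\frac{1-\cos2\pi\alpha}{20}+3e^{-\pi\sigma^2/4}.\]
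The last term here bounds the contribution of all $j$ other than an integer nearest to $\alpha$.

We have $\E\cos2\pi\ip\theta{a_i}=|\E e^{2\pi i\ip\theta X}|^2$, and $\dist(\theta,\Lambda^*)=\|\theta\|$ on $D$. So (R2) gives $\E g(\ip\theta{a_i})\le1-\Omega(s/N)$ on $D'$. By independence, the expected integral over $D'$ is at most $d^{2d}e^{-\Omega(s)}=e^{-\Omega(s)}$. By Markov's inequality, this integral is $e^{-\Omega(s)}=o(I)$ with high probability.

\medskip
It follows that $\Phi(x)=(1+o(1))\sigma^NI_0/\vol D>0$, uniformly over all $x$ with $Ax\in\Lambda$. Fix such an $x$, and draw $z$ with probability proportional to its term in $\Phi(x)$. Let $v$ be the projection of the $i$th unit vector onto $\ker A$. Then $\|v\|\le1$ and $\ip v{z-x}=z_i-x_i$. Completing the square gives
\[\E e^{\pm2\pi(z_i-x_i)}=e^{\pi\sigma^2\|v\|^2}\,\frac{\Phi(x\pm\sigma^2v)}{\Phi(x)}\le2e^{\pi\sigma^2}.\]
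So $\Pr[|z_i-x_i|>\sigma^2]\le4e^{-\pi\sigma^2}<1/N$. A union bound over $i$ shows that the required $z$ exists.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:steer}]
Write $k=2NB+\rho$ with $0\le\rho<2N$. The hypotheses give $n\ge2N$ and $k\ge d^{1+\varepsilon/2}$. So $B\ge2\log^2d$ and $NB\ge k/4$.

Start by assigning $B$ manipulators to each of the first $2N$ votes, and one more to each of the first $\rho$ votes. Let $\tau_0$ be the resulting sum of all $n+k$ vectors. These weights do not depend on the votes, and so
\[\E\|\tau_0\|^2=O\bigl(d(n+NB^2)\bigr)=O(k^2/\log^4d).\]
Thus, with high probability, $\|\tau_0\|\le k/\log d$ and the conclusions of Lemma~\ref{l:round} hold.

Let $\tau$ be any target as in the statement. Then $\tau-\tau_0\in\Lambda$ and $\|\tau-\tau_0\|=o(NB)$. By part 1 of Lemma~\ref{l:round}, $\tau-\tau_0=Ax$ for some $x$ with $\|x\|_\infty\le B/2$. By part 2, $\tau-\tau_0=Az$ for some integer vector $z$ with $\|z\|_\infty\le B$.

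For each $i\le N$, add $z_i$ to the number of manipulators who copy vote $2i-1$, and subtract $z_i$ from the number who copy vote $2i$. These numbers remain nonnegative, their total is still $k$, and the sum of all vectors is now $\tau$.
\end{proof}

\end{document}
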